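\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\sE}{\mathsf E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\xo}{x^\circ}
\newcommand{\nE}[1]{\|#1\|_{\bE}}
\newcommand{\sq}[1]{[\![#1]\!]}

\title{\LARGE\bf On the Limits of Linear Convergence in Distributed Stochastic Bilevel Optimization: A Tight Squared-Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient tracking for a regularized bilevel problem converges linearly to a noise-dominated neighborhood, even if only the network average is strongly convex. We determine how fast such convergence can be and how far it can go. Under mild side conditions, we find the worst-case number of rounds up to an absolute constant, with no convexity assumption on the local functions. An accelerated linear rate is attainable down to an explicit radius $\epsilon_c$ that does not depend on the number of agents. Reaching a smaller error $\epsilon$ costs a further $\sqrt{\kappa\chi}\log^2(\epsilon_c/\epsilon)$ rounds, in addition to the statistical cost, where $\kappa$ is the condition number and $\chi$ is the inverse spectral gap. The upper bound uses one vector per link per round. The lower bound holds for all zero-respecting methods, with messages of any size.
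\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

Consider $n$ agents on an undirected graph who wish to solve
\begin{equation}\label{eq:bilevel}
\min_{x\in\bR^d}f(x)\quad\text{s.t.}\quad x\in\operatorname{argmin}g,\qquad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1n\sum_{i=1}^ng_i .
\end{equation}
Agent $i$ samples noisy gradients of $f_i$ and $g_i$ and talks only to its neighbors. Minimum-norm regression with rank-deficient data is a typical case. The usual approach minimizes $b=g+\lambda f$, whose minimizer $x_\lambda$ tends to the solution of \eqref{eq:bilevel} as $\lambda\to0$ \cite{You,QYZ}.

Tak and Baranwal \cite{TB} fix $\lambda$ and impose convexity only on the averages. Their main theorem bounds the expected distance to $x_\lambda$ by a geometric term plus a residual that does not decay. Its contraction factor is at least $\sqrt{1-\kappa^{-2}}$, where $\kappa=L/\mu$ is the condition number of $b$. We ask for the best possible rate, and for the smallest neighborhood that can be reached at that rate.

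Let $\chi$ be the inverse spectral gap of the network. With exact gradients and strongly convex local functions, the optimal number of communications is $\Theta(\sqrt{\kappa\chi}\log(1/\epsilon))$, with $\kappa$ read as the local condition number \cite{Sca,KSR}. For nonconvex $M$-smooth local functions, Ye et al.\ \cite{Ye} obtain $O(\sqrt{\kappa\chi}\log(\kappa M/L)\log(1/\epsilon))$ and conjecture that $\log\kappa$ can be removed. Lower bounds in terms of the global condition number are studied in \cite{YK}.

With noisy gradients, tracking is analyzed in \cite{PN,ACS}, and accelerated methods with repeated gossip in \cite{Rog,SY}. The closest result is that of Sun and Yuan \cite{SY}, who attain the dependence $\sqrt{\kappa\chi}$ under noise up to logarithmic factors. Such bounds leave our second question open, because its answer lies in those factors.

\noindent\textbf{Contributions}: Let each agent draw $m$ gradients of variance $\sigma^2$ per round, and let $D_0$ bound the initial error. Define
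\begin{equation}\label{eq:T}
\epsilon_c=\frac{\sigma}{\mu\,\kappa^{1/4}\sqrt{m\chi}},\qquad
\cT=\sqrt{\kappa\chi}\left(\log\frac{eM}{L}\,\log\frac{D_0}{\epsilon}+\log_+^2\frac{\epsilon_c}{\epsilon}\right)+\frac{\sigma^2}{nm\mu^2\epsilon^2}.
\end{equation}
Under the side conditions of Theorems~\ref{thm:up} and~\ref{thm:low}, $\Theta(\cT)$ rounds are sufficient for root-mean-square error $\epsilon$, and necessary for zero-respecting methods. The main finding is the squared logarithm, together with the radius at which it sets in. Below $\epsilon_c$, linear convergence fails however many agents take part. Matching all three terms also requires removing the factor $\log\kappa$ of \cite{Ye}, which we do in the presence of noise.

We use several known tools: Chebyshev gossip \cite{Sca}, higher-order dynamic consensus \cite{ZM}, random step lengths \cite{ZC}, exponential histograms \cite{DGIM}, randomized telescoping \cite{RG}, accelerated proximal extragradient steps \cite{MS}, and geometric regularization schedules \cite{AH,LOZ}. The lower bound combines Nesterov's chain, split between agents as in \cite{Sca}, with the random masking of \cite{Arj,Woo}.

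\noindent\textbf{Mathematical Notations}: Agent $i$ holds row $x_i$ of a matrix $X\in\bR^{n\times d}$. We put $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and identify a vector with the matrix having that vector in every row. The row mean is $\bar x$, and $X^\dagger=X-\bar x$. For random $X$, $\nE X=(\bE\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log_+=\max\{\log,0\}$. Inside logarithms, $\kappa$ means $\max\{\kappa,16\}$.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\begin{assumption}\label{a:f}
The function $f$ is strongly convex, and $g$ is convex and attains its minimum. For the given $\lambda>0$, $b$ is $\mu$-strongly convex and $L$-smooth. Each $b_i=g_i+\lambda f_i$ has an $M$-Lipschitz gradient, with $M\ge L$. We write $\nabla B(X)$ for the matrix with rows $\nabla b_i(x_i)$.
\end{assumption}

\begin{assumption}
An oracle call returns $\nabla b_i(x)$ plus an error. Given the past, the errors have mean zero and second moment at most $\sigma^2$, and are independent across agents.
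\end{assumption}

\begin{assumption}\label{a:n}
The weight matrix $A$ is symmetric, doubly stochastic and supported on the graph. Its second largest singular value is at most $1-1/\chi$, with $\chi\ge2$. In one \emph{round}, each agent makes at most $m\ge1$ oracle calls and then sends one vector of $\bR^d$ to each neighbor.
\end{assumption}

\begin{remark}
The setting of \cite{TB} has $m=1$ and almost surely bounded noise. As there, the target is $x_\lambda$. Our agents know the problem constants and share a random seed. They also use some spanning trees, which depend only on the graph and are fixed in advance.
\end{remark}

\begin{definition}[Zero-respecting method]
A method is zero-respecting if every vector that an agent queries, sends or outputs is supported on coordinates that were nonzero in its earlier oracle answers or received messages.
\end{definition}

\begin{lemma}[Mixing]\label{l:mix}
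(a) For $0<\rho\le\frac12$, there is a symmetric $W_\rho$ with $W_\rho\mathbf1=\mathbf1$ and $\|(W_\rho X)^\dagger\|\le\rho\|X^\dagger\|$ that can be applied in $O(\sqrt\chi\log(1/\rho))$ rounds.

(b) There is an orthogonal projection $\Pi$ with $\Pi\mathbf1=\mathbf1$ such that, for each integer $t\ge0$, the matrix $\Pi_t=W_{1/2}^t\Pi$ can be applied in $O(\sqrt\chi(1+t))$ rounds and satisfies $\sum_{i,j}(\Pi_t)_{ij}^2\le1+4^{-t}n/\sqrt\chi$.

(c) If $4^t\ge n/\sqrt\chi$, the graph has diameter $O(\sqrt\chi(1+t))$.
\end{lemma}
\begin{proof}
For (a), take $T_k(A/r)/T_k(1/r)$, where $r=1-1/\chi$ and $T_k$ is the Chebyshev polynomial.

For (b), let $a=\lceil\sqrt\chi\rceil$. Choose a maximal set of roots at pairwise distance more than $2a$, and grow a breadth-first forest from them. Its trees have depth at most $2a$. If there are several trees, each contains the ball of radius $a$ about its root, and hence at least $a$ agents. Let $\Pi$ average within trees. Its rank is at most $1+n/a$, and $W_{1/2}^t$ contracts $\mathbf1^\perp$ by $2^{-t}$. This proves (b).

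Part (c) is clear if there is one tree. Otherwise the columns of $\Pi$ have Euclidean norm at most $a^{-1/2}$. Every entry of $\Pi W_{1/2}^{2t+1}\Pi$ is then within $2^{-2t-1}/a<1/n$ of $1/n$, and so is nonzero.
\end{proof}

From now on, fix $h=M/L$, $\rho=\eta/h$ and $W=W_\rho$. The absolute constant $\eta\le1/30$ is chosen in Lemma~\ref{l:epoch}. Our method calls itself on auxiliary problems of the following kind.

\begin{definition}[Instance]
An instance with constants $(\mu,L,s)$ consists of a $\mu$-strongly convex, $L$-smooth function $b$ and an $hL$-Lipschitz map $\cG$ on $\bR^{n\times d}$, such that $\cG(x)$ has row mean $\nabla b(x)$ for all $x\in\bR^d$. A \emph{sample} is $\cG(X)$ plus an error with conditional mean zero and conditional second moment at most $s^2$. A \emph{step} is one multiplication by $W$, or the formation of one linear combination of samples at points already known.
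\end{definition}

When discussing an instance, $\kappa=L/\mu$ and $M=hL$ refer to its own constants, $\xo$ is its minimizer, and
\[
\psi=b-b(\xo),\qquad D(X)=\|X-\xo\|+\|\cG(\xo)\|/M .
\]
Bounds stated for a fixed instance and input extend to random ones by conditioning and Minkowski's inequality.

\begin{lemma}\label{l:mod}
(a) \emph{Adding the proximal term $(\beta,U)$} replaces $b$ by $b+\frac\beta2\|\cdot-\bar u\|^2$ and $\cG$ by $\cG'(X)=\cG(X)+\beta(X-U)$. For any $L'\ge L+\beta$, the result is an instance with constants $(\beta,L',s)$. Its minimizer $p$ satisfies $\|p-\xo\|\le D(U)$ and $\|\cG'(p)\|\le hL'D(U)$.

(b) \emph{Recentering with depth $t$ and tolerance $\tau$} replaces $X$ by $W^tX$ and $\cG$ by $\cG-(I-W^t)\hat G$, where $\hat G$ is the mean of $1+\lceil s^2/(\mu\tau)^2\rceil$ samples at $W^tX$. It leaves $b$ unchanged, and the new value $D^+$ of $D$ satisfies
\[
\nE{D^+}\le3\|W^tX-\xo\|+\rho^t\|\cG(\xo)\|/M+2\tau .
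\]
\end{lemma}
\begin{proof}
(a) The proximal map is nonexpansive and fixes $\xo$, so $\|p-\xo\|\le\|U-\xo\|$. The matrix $\cG'(p)$ has mean zero and therefore equals $\cG(p)^\dagger-\beta U^\dagger$. Its norm is at most $(M+\beta)D(U)$.

(b) The new map at $\xo$ equals $W^t\cG(\xo)+(I-W^t)(\cG(\xo)-\hat G)$. Now use that $\cG(\xo)$ has mean zero and that $I-W^t$ has norm at most $2$.
\end{proof}

\section{MAIN RESULTS}

Gossip of fixed accuracy leaves errors proportional to the velocity of the iterates, which is too much for the usual analysis of acceleration. Algorithm~\ref{alg} averages gradients over a cloud of points generated by random step lengths. This makes the gradients smooth in time, so that a fourth-order tracker errs roughly in proportion to the \emph{change} in velocity. A random gossip depth makes the remaining error almost unbiased.

The cloud is stored in dyadic blocks. Put $c_{-1}(k)=k$ and $c_j(k)=2^j(\lfloor k/2^j\rfloor-1)$ for $j\ge0$. The \emph{blocks at time $k$} are the integer intervals $I_j(k)=(c_j(k),c_{j-1}(k)]$. They are dyadic, they partition $(-\infty,k]$, and
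\begin{equation}\label{eq:blocks}
I_0(k)=\{k\},\qquad 2^{j-1}\le|I_j(k)|\le2^j,\qquad I_j(k)\subset(k-2^{j+1},k].
\end{equation}
For $k\ge1$, let $\nu=\nu(k)$ be the exponent of $2$ in $k$. Then $c_j(k)=c_{j-1}(k-1)$ for $0\le j\le\nu$, and $c_j(k)=c_j(k-1)$ for $j>\nu$. So at time $k$ the block $\{k\}$ is added and exactly two blocks merge. Both have length $2^\nu$ and lie in $(k-3\cdot2^\nu,k]$. Set $\nu(k)=0$ for $k\le0$, and $\nu_k=\max_{k-3\le t\le k}\nu(t)$.

Let $\xi_t$ be independent uniform signs and $S_I=\sum_{t\in I}\xi_t$. These signs are never drawn. Their expectation, written $\sE$, is a finite weighted sum that the agents compute. The parameters are
\[
\theta=\frac1{4\sqrt\kappa},\quad\gamma=1-2\theta,\quad\alpha=\frac1{8L},\quad K=\lceil64/\theta\rceil,\quad\bar N=\lceil\log_2K\rceil .
\]
The algorithm stores a matrix $R_I$ for each current block $I$, and queries the points
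\[
Q_k^{(N)}=W^N\big(X_k+2(1-\theta)V_k\big)+\gamma\sum_IS_I\,W^{\max\{N-\log_2|I|,\,0\}}R_I .
\]
Let $\hat G_k^{(N)}$ be the sum $\sE\,\cG(Q_k^{(N)})$ with each value of $\cG$ replaced by the mean of $\ell$ fresh samples. Let $\Delta$ denote the backward difference in $k$.

\begin{algorithm}
\caption{One epoch of smoothed gradient aggregation, with input $X$ and batch size $\ell$}\label{alg}
\begin{algorithmic}[1]
\State $X_0\gets W^{\bar N+1}X$, $V_0\gets0$, all $R_I\gets0$, and $\hat G\gets$ mean of $\ell$ samples at $X_0$
\State $H_k\gets\hat G$ and $Y_k\gets W^{\bar N+1}\hat G$ for $-4\le k<0$
\For{$k=0,\dots,K-1$}
\State Draw a common integer $N\ge1$ with $\Pr(N=j)=2^{-j}$
\State $H_k\gets\hat G_k^{(0)}+\mathbf1_{\{N\le\bar N\}}2^N(\hat G_k^{(N)}-\hat G_k^{(N-1)})$
\State $Y_k\gets W^{1+\nu_k}(\Delta^4H_k+4Y_{k-1}-6Y_{k-2}+4Y_{k-3}-Y_{k-4})$
\State $V_{k+1}\gets W((1-\theta)V_k-\alpha Y_k)$ and $X_{k+1}\gets WX_k+V_{k+1}$
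\State Multiply every $R_I$ by $\gamma$, then set $R_{\{k+1\}}\gets V_{k+1}$
\State $R_{I\cup I'}\gets W(R_I+R_{I'})/2$ for the blocks $I,I'$ that merge at time $k+1$
\EndFor
\State \Return $X'=\frac1K\sum_{k=0}^{K-1}X_k$
\end{algorithmic}
\end{algorithm}

Iteration $k$ takes $O(\nu_k+N^2)$ steps, and $\sum_{k<K}\nu_k\le4K$. An epoch therefore takes $O(\sqrt\kappa)$ steps in expectation. At most $\log_2K+2$ blocks have $R_I\ne0$, and for these $S_I$ takes at most $K+1$ values. So an epoch uses at most $\ell e^{C\log^2\kappa}$ samples. Lemma~\ref{l:boost} will remove nearly all of this overhead.

We first state the property that the algorithm provides and derive the main theorem from it. The property itself is proved in Theorem~\ref{thm:P}.

\noindent\textbf{Error Reduction in $O(\sqrt\kappa)$ Steps}: For a nondecreasing function $\Lambda\ge1$, property $\mathsf P(\Lambda)$ says that some procedure, given any instance, input $X$ and tolerance $\tau>0$, returns $X'$ with
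\[
\nE{X'-\xo}\le D(X)/16+\tau ,
\]
using $O(\sqrt\kappa)$ expected steps and $O(\Lambda(\kappa)(\sqrt\kappa+s^2/(\mu\tau)^2))$ samples. A \emph{cycle} is this procedure followed by recentering with depth $1$ and the same tolerance.

\begin{lemma}\label{l:restart}
Suppose $\mathsf P(\Lambda)$ holds. One cycle gives $\nE{D^+}\le D(X)/4+5\tau$. Moreover, for integers $N,t\ge1$, one can obtain
\begin{equation}\label{eq:restart}
\nE{X'-\xo}\le2^{-N}\|\bar x-\xo\|+2^{-t}D(X)+\tau
\end{equation}
with $O(N\sqrt\kappa+t)$ expected steps and $O(\Lambda(\kappa)(N\sqrt\kappa+s^2/(\mu\tau)^2))$ samples.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{l:mod}(b) and $3/16+\rho\le1/4$. For the second, put $\tau_i=2^{N+1-i}\tau/10$. Recentering with depth $t$ and tolerance $\tau_0$ gives $\nE{D^+}\le3\|\bar x-\xo\|+3\rho^tD(X)+2\tau_0$. Then run $N+1$ cycles with tolerances $\tau_1,\dots,\tau_{N+1}$. The tolerances contribute at most $\sum_i5\cdot4^{i-N-1}\tau_i\le\tau$, and $\sum_i\tau_i^{-2}\le C\tau^{-2}$.
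\end{proof}

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{a:f}--\ref{a:n} hold. Suppose that the initial state satisfies $\|X-x_\lambda\|+\|\nabla B(x_\lambda)\|/M\le D_0$, and let $0<\epsilon\le D_0/2$ and $\Lambda=(\log\log\kappa)^4$. There is a method, zero-respecting when $X=0$, whose output satisfies $\frac1n\sum_i\bE\|x_i'-x_\lambda\|^2\le\epsilon^2$ and whose expected number of rounds is at most
\[
C\Big(\cT+\sqrt{\kappa\chi}\log^2\Lambda+\frac{\Lambda\sqrt\kappa}{m}\log\frac{D_0}{\epsilon}\Big).
\]
This is $O(\cT)$ whenever $m\sqrt\chi\ge(\log\log\kappa)^4$ and $D_0/\epsilon\ge\log\kappa$.
\end{theorem}
\begin{proof}
Let $\epsilon_j=2^{-j}D_0$, and let $t_j$ be the least nonnegative integer with $4^{t_j}\ge\Lambda\epsilon_c^2/\epsilon_j^2$. Phase $j=1,\dots,\lceil\log_2(D_0/\epsilon)\rceil$ reduces the error from $\epsilon_{j-1}$ to $\epsilon_j$.

\emph{Phases with $4^{t_j}<n/\sqrt\chi$.} Use the instance $\cG=\Pi_{t_j}\nabla B-P$, where the mean-zero matrix $P$ collects earlier recenterings and is initially zero. Between phases, multiply $P$, and thus all of $\cG$, by $W_{1/2}^{t_j-t_{j-1}}$. This does not increase $D$. By independence across agents and Lemma~\ref{l:mix}(b), we may take
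\[
s^2=2\sigma^24^{-t_j}/\sqrt\chi\le2m\mu^2\epsilon_j^2\sqrt{\kappa\chi}/\Lambda .
\]
One cycle with $\tau=\epsilon_j/10$ takes $\nE D\le\epsilon_{j-1}$ to $\nE D\le\epsilon_j$. By Theorem~\ref{thm:P}, it uses $O(\sqrt\kappa)$ expected steps and $O(\Lambda\sqrt\kappa+m\sqrt{\kappa\chi})$ oracle calls per agent. A linear combination of samples needs only one application of $\Pi_{t_j}$. The expected number of rounds is therefore
\[
O\big(\sqrt{\kappa\chi}\,(\log(eM/L)+t_j)+\Lambda\sqrt\kappa/m\big).
\]

\emph{The remaining phases.} By Lemma~\ref{l:mix}(c), exact averaging along a breadth-first tree takes $O(\sqrt\chi(1+t_j))$ rounds. The agents average their states and simulate the accelerated stochastic method of \cite{GL}. After $k$ iterations with unbiased gradients of variance $v^2$, that method guarantees
\[
\bE\, b(x_k)-b(x_\lambda)\le C\big(L\|x_0-x_\lambda\|^2/k^2+v^2k/L\big).
\]
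Take $k=\lceil C\sqrt\kappa\rceil$ and local batches of size $1+\lceil C\sigma^2/(n\mu^2\sqrt\kappa\,\epsilon_j^2)\rceil$. This reaches error $\epsilon_j$ in $O(\sqrt{\kappa\chi}(1+t_j)+\sigma^2/(nm\mu^2\epsilon_j^2))$ rounds.

Finally, sum over the phases, using $\sum_jt_j\le C(1+\log^2\Lambda+\log_+^2(\epsilon_c/\epsilon))$.
\end{proof}

We now turn to the proof of the property. In the next three lemmas, $x_k,v_k,y_k,q_k$ are the row means of $X_k,V_k,Y_k,Q_k^{(N)}$. For $k\le0$, set $v_k=0$ and $x_k=q_k=x_0$. Since $W$ preserves means, $y_k$ is also the mean of $H_k$, and
\begin{gather*}
v_{k+1}=(1-\theta)v_k-\alpha y_k,\qquad x_{k+1}=x_k+v_{k+1},\qquad q_k=x_k+2(1-\theta)v_k+\gamma\Xi_k,\\
\text{where}\quad\Xi_k=\sum_IS_Iw_{I,k},\qquad w_{I,k}=\frac1{|I|}\sum_{t\in I}\gamma^{k-t}v_t .
\end{gather*}
Let $\mathcal S_k$ be the $\sigma$-field generated by the block sums at time $k$. By exchangeability within blocks,
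\begin{equation}\label{eq:cond}
\Xi_k=\sE\Big[\sum_{t\le k}\gamma^{k-t}\xi_tv_t\,\Big|\,\mathcal S_k\Big].
\end{equation}
Put $G_k=\sE\,\cG(q_k)$, whose row mean is $\bar g_k=\sE\nabla b(q_k)$. Put also $e_k=y_k-\bar g_k$ and $d_k=v_k-\gamma v_{k-1}$. Let $\bE_k$ be the expectation given everything before iteration $k$. With sums over $0\le k<K$, define
\[
\cA^2=\sum_k\big(\|d_k\|^2+\theta\|v_k\|^2\big),\qquad
\cE=\tfrac32\psi(x_0)+\alpha\sum_k\bE\big(\|e_k\|^2+K\|\bE_ke_k\|^2\big).
\]
All second moments below are finite, because $\cG$ is Lipschitz and the weights in $H_k$ are bounded.

\begin{lemma}\label{l:energy}
$\bE\psi(\bar x')\le\cE/32$ and $L\,\bE\cA^2\le C\cE$.
\end{lemma}
\begin{proof}
Let $\Phi_k=\sE\psi(x_k+\Xi_k)\ge\psi(x_k)$. Let $z_k=x_k+(1/\theta-1)v_k$ and $\zeta_k=\frac{\theta^2}{2\alpha}\|z_k-\xo\|^2=\frac\mu4\|z_k-\xo\|^2$. Then
\[
z_{k+1}=z_k-\alpha y_k/\theta,\qquad q_k=\gamma(x_k+\Xi_k)+2\theta z_k .
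\]
Blocks only merge, so \eqref{eq:cond} gives $\Xi_{k+1}=\sE[\gamma\Xi_k+\xi_{k+1}v_{k+1}\mid\mathcal S_{k+1}]$. By Jensen's inequality,
\[
\Phi_{k+1}\le\tfrac12\sE\psi(x_k+\gamma\Xi_k)+\tfrac12\sE\psi(q_k-2\alpha y_k).
\]
The first expectation is at most $\Phi_k$ by convexity. For the second, use smoothness at $q_k$ and the convexity bound $\psi(q_k)\le\gamma\psi(x_k+\Xi_k)+2\theta\langle\nabla b(q_k),z_k-\xo\rangle$. We obtain
\[
\Phi_{k+1}\le(1-\theta)\Phi_k+\theta\langle\bar g_k,z_k-\xo\rangle-\alpha\langle\bar g_k,y_k\rangle+L\alpha^2\|y_k\|^2 .
\]
Add $\zeta_{k+1}=\zeta_k-\theta\langle y_k,z_k-\xo\rangle+\frac\alpha2\|y_k\|^2$, and use $\langle e_k,y_k\rangle\le\|e_k\|^2+\frac14\|y_k\|^2$:
\[
\Phi_{k+1}+\zeta_{k+1}\le(1-\theta)\Phi_k+\zeta_k-\tfrac\alpha8\|y_k\|^2+\alpha\|e_k\|^2-\theta\langle e_k,z_k-\xo\rangle .
\]
The last term has conditional mean at most $\zeta_k/(2K)+\alpha K\|\bE_ke_k\|^2$. Also $\Phi_0+\zeta_0\le\frac32\psi(x_0)$. Hence, for $0\le k\le K$,
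\[
\bE\Big[\Phi_k+\zeta_k+\sum_{0\le t<k}\big(\theta\Phi_t+\tfrac\alpha8\|y_t\|^2\big)\Big]\le\cE+\tfrac12\max_{t\le K}\bE\zeta_t .
\]
It follows that $\max_t\bE\zeta_t\le2\cE$, so the right side is at most $2\cE$. Convexity gives $\bE\psi(\bar x')\le2\cE/(\theta K)\le\cE/32$.

Next, $v_k=\theta(z_k-x_k)/(1-\theta)$ gives $L\|v_k\|^2\le C(\Phi_k+\zeta_k)$. The second claim now follows from $d_{k+1}=\theta v_k-\alpha y_k$ and $\theta K\le65$.
\end{proof}

The next lemma is the smoothing estimate. It uses only the Lipschitz continuity of $\cG$.

\begin{lemma}\label{l:smooth}
On every sample path, $\sum_k16^{-\nu_k}\|\Delta^4G_k\|^2\le CM^2\cA^2$.
\end{lemma}
\begin{proof}
Let $\delta_k(T)=\sum_{k-T<t\le k}\|d_t\|$. Since $v_k-\gamma^{k-t}v_t=\sum_{t<u\le k}\gamma^{k-u}d_u$, we have
\begin{equation}\label{eq:delta}
\|v_k-w_{I,k}\|\le\delta_k(T)\ \text{ for }I\subset(k-T,k],\qquad\sum_k\delta_k(T)^2\le T^2\cA^2 .
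\end{equation}
Fix $k$ and put $l=k-4$. For $l\le u\le k$, we compare $q_u$ with $\tilde q_u=q_l+\gamma\sum_{l<t\le u}(1+\xi_t)v_l$.

\emph{The comparison error.} If $I,I'$ merge at time $u$, then $\Xi_u=\gamma\Xi_{u-1}+\xi_uv_u-\omega_u$, where $\omega_u=\frac12(S_I-S_{I'})(w_{I,u}-w_{I',u})$. So for $l<u\le k$ the increment of $q_u-\tilde q_u$ is
\[
(v_u-\gamma v_l)+\gamma\xi_u(v_u-v_l)+2(1-\theta)(v_u-v_{u-1})-2\theta\gamma\Xi_{u-1}-\gamma\omega_u .
\]
Because $v_t-v_{t-1}=d_t-2\theta v_{t-1}$, the squares of the first three terms sum over $k$ and $u$ to $O(\cA^2)$. For the fourth term, \eqref{eq:cond} gives $\theta^2\sum_u\sE\|\Xi_u\|^2\le\theta\sum_t\|v_t\|^2$. For the fifth, \eqref{eq:delta} gives $\sE\|\omega_u\|^2\le2^{\nu(u)+1}\delta_u(3\cdot2^{\nu(u)})^2$, whence
\[
\sum_u16^{-\nu(u)}\sE\|\omega_u\|^2\le\sum_{\nu\ge0}18\cdot2^{-\nu}\cA^2=36\cA^2 .
\]
As $\nu(u)\le\nu_k$ and $\cG$ is $M$-Lipschitz, replacing $q_u$ by $\tilde q_u$ contributes $O(M^2\cA^2)$ to the sum in the lemma.

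\emph{The main term.} Let $T_j$ be translation by $a_j=2\gamma w_{I_j(l),l}$, acting on functions on $\bR^d$. These operators commute, $a_0=2\gamma v_l$, and $a_j=0$ for large $j$. The signs after time $l$ are independent of $q_l$. Hence the fourth difference of $u\mapsto\sE\,\cG(\tilde q_u)$ at $k$ is a value of the function
\[
2^{-4}P(T_0-1)^4\cG,\qquad P=\prod_j\Big(\frac{1+T_j}2\Big)^{|I_j(l)|}.
\]
Write $P=P_0^3P_1$, where $P_0$ has exponents $\lfloor|I_j(l)|/3\rfloor$ and $P_1$ is an averaging operator. Binomial weights are unimodal, so in the operator norm induced by the supremum norm,
\[
\Big\|(T_j-1)\Big(\frac{1+T_j}2\Big)^r\Big\|\le2\cdot2^{-r}\binom r{\lfloor r/2\rfloor}\le\frac2{\sqrt{r+1}} .
\]
Put $E_j=T_j-T_{j+1}$. By \eqref{eq:blocks} and \eqref{eq:delta},
\[
\|E_jP_0\|\le C2^{-j/2},\qquad\|E_j\cG\|_\infty\le M\|a_j-a_{j+1}\|\le4M\delta_l(2^{j+2}).
\]
Expand $(T_0-1)^4=(\sum_jE_j)^4$. In each product, apply a factor of smallest index to $\cG$, and pair each of the other three with a copy of $P_0$. This gives
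\[
\|P(T_0-1)^4\cG\|_\infty\le CM\sum_j2^{-3j/2}\delta_l(2^{j+2}).
\]
By \eqref{eq:delta}, the $\ell_2$ norm of the right side over $l$ is at most $CM\cA\sum_j2^{-j/2}$.
\end{proof}

\begin{lemma}\label{l:epoch}
Let $\Psi(X)=\psi(\bar x)+L\|X^\dagger\|^2$. If $\eta$ is a small enough absolute constant, Algorithm~\ref{alg} satisfies
\[
\bE\Psi(X')\le\frac18\Psi(X)+\frac{\mu\|\cG(\xo)\|^2}{2M^2}+\frac{Cs^2}{\mu\ell}.
\]
\end{lemma}
\begin{proof}
The constants in this proof do not depend on $\eta$. For a sequence $Z_k$, write $\sq Z^2=\sum_{0\le k<K}\bE\|Z_k\|^2$.

\emph{The estimator.} At time $k$, we have $R_I=|I|^{-1}W^{\log_2|I|}\sum_{t\in I}\gamma^{k-t}V_t$, with $V_t=0$ for $t\le0$. The $S_I$ are centered and orthogonal, with $\sE S_I^2=|I|$. Moreover $\rho^{2\max\{N,\log_2|I|\}}\le4^{-N}|I|^{-2}$, and $k-t+1\le4|I|$ for $t\in I$. Therefore $\sE\|(Q_k^{(N)})^\dagger\|^2\le4^{-N}r_k^2$, where
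\[
r_k^2=\big(\|X_k^\dagger\|+2\|V_k^\dagger\|\big)^2+16\sum_{t\le k}\frac{\|V_t^\dagger\|^2}{(k-t+1)^2}.
\]
Thus $\|\sE\,\cG(Q_k^{(N)})-G_k\|\le2^{-N}Mr_k$. Without sampling noise, $H_k$ is within $4Mr_k$ of $G_k$ for every $N$. The noise has second moment at most $(1+2\sum_{N\le\bar N}2^N)s^2/\ell$. The mean of $H_k$ telescopes to $\sE\,\cG(Q_k^{(\bar N)})$. Hence
\begin{equation}\label{eq:est}
\bE_k\|H_k-G_k\|^2\le16M^2r_k^2+9Ks^2/\ell,\qquad\|\bE_kH_k-G_k\|\le Mr_k/K .
\end{equation}
The same bounds hold for $e_k$, which is the row mean of $H_k-G_k$.

\emph{Consensus.} Since $\rho^{\bar N+1}M\le\eta\mu$, both $M\|X_0^\dagger\|$ and $\rho^{\bar N+1}\|\cG(x_0)\|$ are at most $\eta\mu D(X)$. For $k<0$, it follows that $\nE{H_k-G_k}$ and $\nE{Y_k^\dagger}$ are at most $2\eta\mu D(X)+s/\sqrt\ell$. For $k\ge0$, the tracking update gives
\[
\|Y_k^\dagger\|\le\rho\Big(4^{-\nu_k}\|\Delta^4G_k\|+\|\Delta^4(H-G)_k\|+\sum_{j=1}^4\binom4j\|Y_{k-j}^\dagger\|\Big).
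\]
Using $15\rho\le\frac12$, Lemma~\ref{l:smooth} and \eqref{eq:est}, we get
\[
\sq{Y^\dagger}\le C\rho\big(M\nE\cA+M\sq r+Ks/\sqrt\ell+\mu D(X)\big).
\]
The other updates give $\sq{V^\dagger}\le2\rho\alpha\sq{Y^\dagger}$ and $\sq{X^\dagger}\le2\|X_0^\dagger\|+2\sq{V^\dagger}$. As $\rho M=\eta L$, this yields $M\sq r\le C\eta(\mu D(X)+\sq{Y^\dagger})$. Substitute the bound on $\sq{Y^\dagger}$ and absorb the term in $\sq r$, taking $\eta$ small. With Lemma~\ref{l:energy} and $K^2\le C\kappa$, we obtain
\begin{equation}\label{eq:r}
M^2\sq r^2/L\le C\eta^2\big(\cE+\mu D(X)^2\big)+Cs^2/(\mu\ell).
\end{equation}

\emph{Conclusion.} Insert \eqref{eq:est} and \eqref{eq:r} into the definition of $\cE$. For small $\eta$,
\[
\cE\le2\psi(\bar x)+C\eta^2\mu D(X)^2+Cs^2/(\mu\ell).
\]
Now $\bE\Psi(X')\le\cE/32+L\sq r^2$ and $\mu D(X)^2\le4\Psi(X)+2\mu\|\cG(\xo)\|^2/M^2$. The resulting coefficient of $\Psi(X)$ is $1/16+C\eta^2$, and that of $\mu\|\cG(\xo)\|^2/M^2$ is $C\eta^2$.
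\end{proof}

\begin{lemma}\label{l:base}
$\mathsf P(\Lambda)$ holds with $\Lambda(\kappa)=e^{C\log^2\kappa}$.
\end{lemma}
\begin{proof}
Let $\beta_j=4^{-j}L$, and let $J$ be the first index with $\beta_J\le\mu/1024$. Set $U_{-1}=X$. For $j=0,\dots,J$, obtain $U_j$ by one epoch from $U_{j-1}$, on the instance with proximal term $(\beta_j,X)$ and constants $(\beta_j,2L,s)$. Write $D=D(X)$ and
\[
F_j(U)=\psi(\bar u)+\tfrac{\beta_j}2\|\bar u-\bar x\|^2+2L\|U^\dagger\|^2 .
\]
Then $0\le\min F_j\le\beta_jD^2/2$, and $F_j-\min F_j$ is the function $\Psi$ of that instance. Lemmas~\ref{l:mod}(a) and~\ref{l:epoch} give
\[
\bE F_j(U_j)\le\tfrac18\bE F_j(U_{j-1})+\beta_jD^2+Cs^2/(\mu\ell).
\]
Since $F_j\le F_{j-1}$ and $F_0(X)\le2LD^2$, induction gives $\bE F_j(U_j)\le2\beta_jD^2+Cs^2/(\mu\ell)$. Thus
\[
\bE\|U_J-\xo\|^2\le2\,\bE F_J(U_J)/\mu\le D^2/256+Cs^2/(\mu^2\ell).
\]
Take $\ell=1+\lceil Cs^2/(\mu\tau)^2\rceil$. The expected number of steps is $O(\sum_{j\le J}2^j)=O(\sqrt\kappa)$.
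\end{proof}

\begin{lemma}\label{l:boost}
$\mathsf P(\Lambda)$ implies $\mathsf P(\Lambda')$ with $\Lambda'(\kappa)=(\log\log\kappa)^3\Lambda(12\log^4\kappa)$.
\end{lemma}
\begin{proof}
We may assume $\kappa\ge16$. With an absolute constant $C_0$ chosen below, put
\begin{gather*}
J=\lceil2\log_2\log\kappa\rceil,\quad\beta_j=4^{j-J}L,\quad\beta=\beta_0,\quad T=\lceil300\sqrt{\beta/\mu}\rceil,\quad t=\lceil C_0\log\kappa\rceil,\\
a_k=\frac k{2\beta},\qquad\Gamma_k=\sum_{i=1}^ka_i,\qquad\iota_j=\frac{4^{-j}T^{-3/2}}{512(J+1)} .
\end{gather*}

\emph{The procedure.} Start from $Y_0=Z_0=X$. Iteration $k=1,\dots,T$ sets $U_0=(\Gamma_{k-1}Y_{k-1}+a_kZ_{k-1})/\Gamma_k$ and makes calls $j=0,\dots,J$ to \eqref{eq:restart}.
\begin{itemize}
\item Call $0$ adds the proximal term $(\beta,U_0)$ to the given instance and uses $N=10$.
\item Call $j\ge1$ adds the two terms $(\beta,U_0)$ and $(\beta_j,U_j)$ and uses $N=j$.
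\item Call $j$ has constants $(\beta_j,3L,s)$ and tolerance $\iota_j\tau$. It starts at $U_j$ and returns $U_{j+1}$.
\end{itemize}
Then set $Y_k=W^tU_{J+1}$ and $Z_k=W^t(Z_{k-1}-a_k\hat G)$, where $\hat G$ is the mean of $1+\lceil T^3s^2/(\beta\tau)^2\rceil$ samples of $\cG(Y_k)$. The output is $Y_T$.

\emph{Cost.} Call $j$ has condition number $3\cdot4^{J-j}\le12\log^4\kappa$. One iteration therefore takes $O(2^J+Jt)=O(2^J)$ expected steps and
\[
O\big(\Lambda(12\log^4\kappa)\,(2^J+J^3T^3s^2/(\beta\tau)^2)\big)
\]
samples. Since $\beta/\mu\ge c$, we have $T2^J\le C\sqrt\kappa$ and $T^4\le C\beta^2/\mu^2$. The total cost is as claimed.

\emph{Accuracy.} Let $\Omega=D(X)+\tau$, $\delta=\Omega T^{-3/2}$ and $P_k=\Gamma_k\psi(\bar y_k)+\frac12\|\bar z_k-\xo\|^2$. We prove by induction on $k\ge1$ that
\begin{equation}\label{eq:ind}
\bE P_k\le(1+1/T)\bE P_{k-1}+3\Omega^2/T,\qquad\nE{Y_k^\dagger},\ \nE{Z_k^\dagger}\le\Omega/32 .
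\end{equation}
As $P_0\le\Omega^2/2$, these bounds give $\bE P_k\le10\Omega^2$. At $k=T$, they give $\nE{\bar y_T-\xo}^2\le80\beta\Omega^2/(\mu T^2)\le(\Omega/32)^2$. Hence $\nE{Y_T-\xo}\le\Omega/16$, as required.

At iteration $k$, the earlier bounds imply $\nE{D(U_0)}\le C\sqrt\kappa\,\Omega$. Two proximal terms act as one, centered at a convex combination of their centers. So Lemma~\ref{l:mod}(a) and \eqref{eq:restart} give
\[
\nE{D(U_{j+1})}\le C\big(\nE{D(U_j)}+\nE{D(U_0)}+\tau\big).
\]
All these quantities, and the initial value of $D$ inside each call, are thus at most $\kappa^C\Omega$ in the norm $\nE\cdot$. Also $\nE{a_k\hat G}\le h\kappa^C\Omega$. These constants do not depend on $C_0$, and $h\rho^t\le2^{-t}$. A large $C_0$ therefore ensures the consensus bounds in \eqref{eq:ind}, together with
\begin{equation}\label{eq:small}
M\nE{Y_k^\dagger}\le\beta\delta/\sqrt T,\qquad\nE{\bar u_{j+1}-p_j}\le2^{-N}\nE{\bar u_j-p_j}+2\iota_j\Omega ,
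\end{equation}
where $p_j$ is the minimizer in call $j$.

Let $\varphi=b+\frac\beta2\|\cdot-\bar u_0\|^2$ and $\varrho=\|\bar u_0-p_0\|$. Put $\pi_j=\|\nabla\varphi(p_j)\|$ for $j\le J$, and $\pi_{J+1}=\|\nabla\varphi(\bar y_k)\|$. Then $\pi_0=0$, and $\pi_j=\beta_j\|\bar u_j-p_j\|$ for $1\le j\le J$. The map $u\mapsto\beta'(u-\operatorname{prox}_{\varphi/\beta'}u)$ is $\beta'$-Lipschitz and has norm at most $\|\nabla\varphi(u)\|$. Also $\nabla\varphi$ is $\beta_{J+1}$-Lipschitz. Hence
\[
\pi_{j+1}\le\pi_j+\beta_{j+1}\|\bar u_{j+1}-p_j\|,\qquad0\le j\le J .
\]
By \eqref{eq:small} and $\prod_{j\ge1}(1+4\cdot2^{-j})\le64$, this gives $\nE{\pi_{J+1}}\le\beta\nE\varrho/4+\beta\delta$.

Let $P_k^-$ be $P_k$ with $\bar z_k$ replaced by $\bar z_{k-1}-a_k\nabla b(\bar y_k)$. Use convexity, then $a_k^2\le\Gamma_k/\beta$, and then $\varrho\le\|\bar y_k-\bar u_0\|+\pi_{J+1}/\beta$:
\begin{align*}
P_k^--P_{k-1}&\le\Gamma_k\langle\nabla b(\bar y_k),\bar y_k-\bar u_0\rangle+\tfrac12a_k^2\|\nabla b(\bar y_k)\|^2\\
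&\le\frac{\Gamma_k}{2\beta}\big(\pi_{J+1}^2-\beta^2\|\bar y_k-\bar u_0\|^2\big)\le\frac{\Gamma_k}{2\beta}\big(2\pi_{J+1}^2-\tfrac12\beta^2\varrho^2\big).
\end{align*}
The expectation of the right side is at most $2\Gamma_k\beta\delta^2\le\Omega^2/T$. The row mean of $\hat G$ differs from $\nabla b(\bar y_k)$ by a bias of at most $M\|Y_k^\dagger\|$ and a centered noise of second moment at most $\beta^2\delta^2$. By \eqref{eq:small} and Young's inequality, $\bE P_k\le(1+1/T)\bE P_k^-+\Omega^2/T$. This proves \eqref{eq:ind}.
\end{proof}

\begin{theorem}\label{thm:P}
$\mathsf P(\Lambda)$ holds with $\Lambda(\kappa)=(\log\log\kappa)^4$.
\end{theorem}
\begin{proof}
Start from Lemma~\ref{l:base} and apply Lemma~\ref{l:boost} three times. The successive overheads are at most $e^{C(\log\log\kappa)^2}$, $C\log\kappa$ and $C(\log\log\kappa)^4$.
\end{proof}

It remains to show that no term of $\cT$ can be reduced.

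\begin{theorem}\label{thm:low}
Let $\kappa,\chi\ge C$, $M\ge L$, $n\ge C\sqrt\chi M/L$, $\epsilon\le cD_0$ and $\epsilon_c\le D_0$. There are an $n$-agent network of maximum degree $3$ and a problem satisfying the hypotheses of Theorem~\ref{thm:up} with $X=0$, on which every zero-respecting method with $\nE{X'-x_\lambda}\le\epsilon$ takes at least $c\cT$ rounds in expectation. This holds even if messages have unlimited size.
\end{theorem}
\begin{proof}
We build one network, and one problem for each term of $\cT$.

\emph{The network.} Cubic graphs with Laplacian gap bounded below by an absolute constant exist for every even order at least $4$, by \cite{Bol} and Cheeger's inequality. Let $a=\lfloor c_1\sqrt\chi\rfloor\ge2$. Replace each edge of such a graph by a path with length in $[a,2a]$, choosing the order and the lengths to obtain exactly $n$ vertices. Let $A=I-\mathcal L/6$, where $\mathcal L$ is the resulting Laplacian. Then $A\succeq0$.

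For $z\in\bR^n$, let $z_*$ be its mean over the original vertices. Expansion and Cauchy--Schwarz along the paths bound the sum of $(z_i-z_*)^2$ over those vertices by $Ca\,z^\top\mathcal Lz$. Comparing each other vertex with an end of its path bounds the full sum by $Ca^2z^\top\mathcal Lz$. So Assumption~\ref{a:n} holds for small $c_1$. Also, the $r$-neighborhood of one path is covered by at most $8\cdot2^{r/a}$ paths, and so has size at most
\begin{equation}\label{eq:vol}
24a\,2^{r/a}.
\end{equation}

\emph{The chain.} Subscripts on $x$ now denote coordinates. Let $L_0=10^{-4}L$, and let $q\in(0,1)$ solve $(1-q)^2=q\mu/L_0$. Then $1-q=\Theta(\kappa^{-1/2})$. Fix $c_2$ with $q^{-2c_2\sqrt\kappa}\le e$, and put $J=\lfloor c_2\sqrt\kappa\log(D_0/\epsilon)\rfloor$.

Define $u_j=u_0q^j>0$ by $u_J^2=8(1-q^2)\epsilon^2$. Choose $d$ with $\sum_{j=J}^du_j^2\ge4\epsilon^2$, and let $u=(u_1,\dots,u_d)$. Both $u_0$ and $\|u\|$ are at most $\sqrt{8\epsilon D_0}\le D_0/3$.

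With the convention $x_0=u_0$, let link $j\le d$ be the convex function $\phi_j(x_{j-1}-x_j)$. Here $\phi_j'(z)$ is $L_0$ times the projection of $z$ onto $[-(u_{j-1}-u_j),\,u_{j-1}-u_j]$. Let link $d+1$ be $L_0(1-q)x_d^2/2$. Take $g$ to be the sum of the links, and $\lambda f_i=\frac\mu2\|x\|^2$. Then $b$ is $L$-smooth, and substitution gives $\nabla b(u)=0$. Thus $x_\lambda=u$.

Suppose that a method meets the accuracy requirement, and let $R$ be four times its expected number of rounds, rounded down. Apply Markov's inequality to the error and to the number of rounds. For some agent $i$,
\begin{equation}\label{eq:event}
\Pr(\text{agent $i$ sees a nonzero coordinate of index at least $J$ within $R$ rounds})\ge\tfrac12 .
\end{equation}

\emph{The first term.} Use exact gradients. Choose a set $S$ of $\lceil10^{-3}nL/M\rceil\ge a$ agents covered by at most $3|S|/a$ paths. For $r=a\log(eM/L)$, its $r$-neighborhood has at most $n/2$ agents, by \eqref{eq:vol}. Choose a set $S'$ of the same size outside that neighborhood.

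Let $g_i$ be $n/|S|$ times the sum of the odd links on $S$, the same multiple of the sum of the even links on $S'$, and zero elsewhere. Each $b_i$ is smooth with constant $2L_0n/|S|+\mu\le M$. Also $\|\nabla B(0)\|\le Mu_0$, so the initial error is at most $2\|u\|+u_0\le D_0$.

Coordinate $j\ge2$ can first appear only at a holder of link $j$ that has seen coordinate $j-1$. Hence \eqref{eq:event} forces
\[
R\ge(J-1)r\ge c\sqrt{\kappa\chi}\log(eM/L)\log(D_0/\epsilon).
\]

\emph{The second term.} We may assume $\epsilon_c/\epsilon\ge C$, since otherwise the first term dominates. Let $g_i=g$ for all $i$, so that the initial error is $\|u\|$. Put
\[
p_j=\min\{1,\,L_0^2(u_{j-1}-u_j)^2/\sigma^2\}.
\]
Draw in advance an independent Bernoulli$(p_j)$ variable for each index $j$, agent, round and call. At a query whose last nonzero coordinate is $j-1<d$ (with $j=1$ at the origin), the oracle multiplies coordinate $j$ of the gradient by the corresponding variable divided by $p_j$. That coordinate has magnitude at most $L_0(u_{j-1}-u_j)$, and all later ones vanish. The oracle is therefore unbiased, with variance at most $\sigma^2$.

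On the event in \eqref{eq:event}, trace the coordinates back through the messages. We find successes for the indices $j=J,J-1,\dots,1$, at agents $i_j$ in rounds $t_j$, such that
\[
\operatorname{dist}(i_j,i_{j+1})\le r_j:=t_{j+1}-t_j,\qquad(i_{J+1},t_{J+1})=(i,R+1).
\]
Keep only the last $J'=\lfloor\frac12c_2\sqrt\kappa\log(\epsilon_c/\epsilon)\rfloor\le J$ indices. Variables with different indices are independent. A union bound with \eqref{eq:vol} gives
\[
\frac12\le\sum_{\substack{r_j\ge0\\ \sum r_j\le R}}\ \prod_j24amp_j2^{r_j/a}
\le e^{2R/a}\prod_j\Big(24amp_j\sum_{r\ge0}e^{-r/a}\Big)\le e^{2R/a}\prod_j48a^2mp_j .
\]
For each retained index, the definitions of $u_J$ and $\epsilon_c$ give
\[
48a^2mp_j\le C(\epsilon/\epsilon_c)^2q^{-2(J-j)}\le C(\epsilon/\epsilon_c)^{3/2}\le\epsilon/\epsilon_c .
\]
Hence $2R/a\ge J'\log(\epsilon_c/\epsilon)-\log2$, and $R\ge c\sqrt{\kappa\chi}\log^2(\epsilon_c/\epsilon)$.

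\emph{The third term.} Let $\sigma>0$, $d=1$, $g_i=0$ and $\lambda f_i=\frac\mu2(x-2\epsilon)^2$. Mask the gradient at $0$ in the same way, with success probability $p=\min\{1,4\mu^2\epsilon^2/\sigma^2\}$. As in \eqref{eq:event}, some call must succeed within $R$ rounds with probability at least $1/2$. Thus $nmRp\ge1/2$.
\end{proof}

\section{ILLUSTRATIVE REGIMES}

We report no numerical experiments. Two consequences illustrate the theorems.

\noindent\textbf{Transient Time for Linear Speedup:} Fix all other parameters as in Theorem~\ref{thm:low}, with $\sigma>0$, and let $n$ be large. The statistical error of $nmR$ pooled samples is $\epsilon^2=\sigma^2/(nm\mu^2R)$. Substituting this into \eqref{eq:T} shows that, in the worst case, zero-respecting methods reach that error in $O(R)$ rounds if and only if $R=\Omega(\sqrt{\kappa\chi}\log^2n)$.

\noindent\textbf{Almost Surely Bounded Noise:} The squared logarithm also arises with bounded errors, as assumed in \cite{TB}. In the proof of the second term, take $p_j=\min\{1,L_0(u_{j-1}-u_j)/\sigma\}$. The error is then at most $\sigma$ almost surely. With $\epsilon_c'=\epsilon_c/\sqrt{m\chi}$, we get $48a^2mp_j\le C(\epsilon/\epsilon_c')q^{-(J-j)}$. The same argument gives the lower bound $c\sqrt{\kappa\chi}\log_+^2(\epsilon_c'/\epsilon)$.

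\section{CONCLUSIONS}

With convexity imposed only on the network averages, the regularized bilevel problem has round complexity $\Theta(\cT)$ in the range common to Theorems~\ref{thm:up} and~\ref{thm:low}. Accelerated linear convergence extends to the radius $\epsilon_c$, and each halving of the error below it costs more than the previous one. The upper bound is attained by a new method with large constants, and we make no such claim for the plain tracking iteration of \cite{TB}. It remains open to extend the lower bound beyond zero-respecting methods and to remove the iterated-logarithm terms from Theorem~\ref{thm:up}.

\end{document}
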